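\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\g}{\mathsf{G}}
\newcommand{\f}{\mathsf{F}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\ldm}{\mathsf{Ldm}}
\newcommand{\tstit}{\mathsf{Tstit}}
\newcommand{\xstit}{\mathsf{Xstit}}
\newcommand{\astit}{\mathsf{Astit}}
\newcommand{\La}{\mathcal{L}_{\astit}}
\newcommand{\Lm}{\mathcal{L}_{\mathsf{min}}}
\newcommand{\ach}{[1]^{a}}
\newcommand{\vn}{\mathsf{n}}
\newcommand{\vp}{\mathsf{p}}
\newcommand{\vl}{\mathsf{l}}
\newcommand{\ve}{\mathsf{e}}
\newcommand{\cone}{\mathsf{Cone}}
\newcommand{\Root}{\mathsf{Root}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Leaf}{\mathsf{Leaf}}
\newcommand{\Exact}{\mathsf{Exact}}
\newcommand{\Pass}{\mathsf{Pass}}
\newcommand{\wo}{\Xi_{\mathsf{wo}}}

\begin{document}

\title{The Achievement STIT Is as Hard as Second-Order Logic with Tense, and Decidable without}
\author{Claude}
\date{Autonomous unpublished manuscript}
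\titlerunning{The Decision Problem for the Achievement STIT}
\institute{}
\maketitle

\begin{abstract}
We study the original operator of STIT theory, the achievement STIT of Belnap and Perloff, over its intended semantics: branching time with instants and choices, where every maximal chain is a history. In the presence of settledness and the future tense, validity is many-one equivalent to validity in full second-order logic, already for one agent. Hence the logic has no effective proof system, and no effectively presented first-order relational semantics characterizes it. It remains non-axiomatizable over every fixed infinite flow of time. In contrast, the tense-free logic is decidable for any finite number of agents.
\end{abstract}

\section{Introduction}

An agent is often held responsible for a present state of affairs because of an earlier choice. A formal account of responsibility must therefore relate what holds now to what was ensured then. If the account is to support automated reasoning, its valid principles must also be derivable by effective means. This paper asks whether the oldest such account in STIT theory meets that requirement.

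STIT (`Seeing To It That') theory began with the \emph{achievement STIT} \cite{BelPer88}. The formula $[i]^a\phi$ says that an earlier choice of agent $i$ guaranteed that $\phi$ would hold at the present instant, although $\phi$ could still have failed when the choice was made. Together with the tenses and settledness, this operator belongs to the basic language of Belnap, Perloff and Xu \cite{BelPerXu01}. It is interpreted on branching time frames with instants and agents' choices (BT+I+AC frames).

Other STIT operators have since proved well behaved. The atemporal logic $\ldm$ is decidable \cite{Xu94a,BalHerTro08}. Van Berkel and Lyon \cite{BerLyo19} gave cut-free labelled calculi for $\ldm$, for Lorini's tense logic $\tstit$ \cite{Lor13}, and for Broersen's next-state logic $\xstit$ \cite{Bro11}. Their method replaces branching time by first-order definable relational frames and turns the frame conditions into rules (see also \cite{CiuLor18,LyoBer24}). Decidability is known for a logic of the $\xstit$ family \cite{Pay14} and for discrete-time temporal STIT logics \cite{BouLor18,RonDin25}. The achievement STIT is the inherently temporal operator that this programme leaves out. Xu axiomatized its tense-free logic for one agent \cite{Xu95}, and proved decidability for one agent under the `refref' principle \cite{Xu94b}. We know of no axiomatization or decision procedure for several agents, or for the language with tenses.

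The aim of this paper is to settle the decision problem in both cases. We prove three results.
\begin{enumerate}
\item With settledness and the future tense, validity over all BT+I+AC frames is many-one equivalent to validity in full second-order logic. One agent with at most two choices per moment suffices (theorem \ref{main}). Thus the programme of \cite{BerLyo19} cannot be extended to this logic.
\item The same language is not recursively axiomatizable over any infinite flow of time, $\mathbb{N}$ included. Over $\mathbb{R}$ it is at least as hard as true second-order arithmetic (theorem \ref{flows}).
\item Without tenses, the logic of the achievement STIT, the Chellas STIT and settledness is decidable for any finite set of agents (theorem \ref{dec}).
\end{enumerate}

Two phenomena related to the first result are known. Comparing points on the same level of a tree can cause undecidability \cite{LauSav87}, as can combining two linear modalities \cite{ReyZak01}. Moreover, Thomason \cite{Tho75} reduced second-order logic to modal consequence over frames, where the premises quantify over all valuations. Our formulae are evaluated under a single valuation. The only second-order feature available to them is that every maximal chain is a history, and this feature leaves Prior's Ockhamist tense logic decidable \cite{GurShe85}. The main difficulty is to use it to force a set of instants to be well-ordered. The last step of that argument, a simultaneous recursion on $\omega$ many sequences, is borrowed from Kuhlmann, Kuhlmann and Shelah \cite{KuhKuhShe97} (cf.\ the well-foundedness of the tree ordering in \cite{HytVaa90}).

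Section \ref{logic} introduces the logic. In section \ref{reg} we show that it can describe trees whose nodes carry shrinking sets of instants. Section \ref{well} uses these trees to express well-ordering, and section \ref{so} proves the first two results. Section \ref{free} treats the tense-free logic, and section \ref{concl} concludes. We work in ZFC.

\section{The Logic $\astit$}\label{logic}

\begin{definition}[The Languages $\La$ and $\Lm$]
Let $Ag$ be a finite set of agents with $1\in Ag$. The language $\La$ is given by
$$\phi ::= q \mid \neg\phi \mid \phi\wedge\phi \mid \Box\phi \mid [i]\phi \mid [i]^a\phi \mid \g\phi \mid \h\phi$$
where $q$ is a propositional variable and $i\in Ag$. The duals of $\Box$ and $\g$ are $\Diamond$ and $\f$. The fragment $\Lm$ has only the modalities $\Box$, $\g$ and $\ach$. A formula is \emph{tense-free} if it contains neither $\g$ nor $\h$.
\end{definition}

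\begin{definition}[BT+I+AC Frames and Models \cite{BelPerXu01}]
A \emph{frame} consists of the following data.
\begin{itemize}
\item[{\rm\textbf{(B1)}}] A non-empty partial order of \emph{moments}, in which the predecessors of each moment form a chain and any two moments have a lower bound. A \emph{history} is a maximal chain, and $H_m$ is the set of histories through $m$.
\item[{\rm\textbf{(B2)}}] A linear order $I$ of \emph{instants}, called the \emph{flow}, and a map $t$ from moments to $I$ that restricts to an isomorphism onto $I$ on every history. We write $h(x)$ for the moment of $h$ at instant $x$.
\item[{\rm\textbf{(B3)}}] For each agent $i$ and moment $m$, a partition of $H_m$ into \emph{choices}. The choice containing $h$ is $Ch^i_m(h)$. Histories that share a moment after $m$ lie in the same choice, and any selection of one choice per agent at $m$ has non-empty intersection.
\end{itemize}
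A \emph{model} adds a valuation $V$ assigning to each variable a set of pairs $m/h$ with $m\in h$.
\end{definition}

\begin{definition}[Semantics \cite{BelPerXu01,HorBel95}]
We write $h,x\models\phi$ for truth at $h(x)/h$. The Boolean clauses are as usual, and:
\begin{enumerate}
\item $h,x\models q$ iff $h(x)/h\in V(q)$;
\item $h,x\models\Box\phi$ iff $h',x\models\phi$ for all $h'\in H_{h(x)}$;
\item $h,x\models[i]\phi$ iff $h',x\models\phi$ for all $h'\in Ch^i_{h(x)}(h)$;
\item $h,x\models\g\phi$ iff $h,y\models\phi$ for all $y>x$, and likewise for $\h$ with $y<x$;
\item $h,x\models[i]^a\phi$ iff some moment $v<h(x)$, called a \emph{witness}, satisfies
\begin{itemize}
\item the \emph{positive condition}: $h',x\models\phi$ for all $h'\in Ch^i_v(h)$, and
\item the \emph{negative condition}: $h',x\not\models\phi$ for some $h'\in H_v$.
\end{itemize}
\end{enumerate}
The logic $\astit$ is the set of \emph{valid} formulae, i.e.\ those true everywhere in all models. Validity \emph{over $I$} refers to the models with flow $I$.
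\end{definition}

\noindent By (B3), a witness $v$ for $h$ at $x$ is also a witness at $x$ for each history sharing with $h$ a moment after $v$. In particular, $[i]^a\phi$ implies both $\Box[i]^a\phi$ and $\Box\phi$.

\section{Register Trees}\label{reg}

\subsection{Trees and Specifications}

A formula cannot name the witness of an achievement STIT. We deal with this obstacle once, by translating a more convenient formalism into $\Lm$.

\begin{definition}[Register Trees]
Fix finitely many variables, called \emph{registers}. A \emph{register tree} consists of:
\begin{itemize}
\item a partial order $N$ of \emph{nodes} with a least element $r$, in which the predecessors of each node form a chain and \emph{every chain has an upper bound};
\item a non-empty linear order $L$ of \emph{points};
\item a set $A(w)\subseteq L$ for each register $A$ and node $w$, such that $w\le w'$ implies $A(w')\subseteq A(w)$.
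\end{itemize}
\end{definition}

\noindent By Zorn's lemma every chain lies below a maximal node, or \emph{leaf}. A \emph{point formula} $\lambda$ is built from registers with Boolean connectives and $\g$. We write $w,y\models\lambda$ if $\lambda$ holds at $y$ in the linear model on $L$ that interprets each $A$ by $A(w)$. A \emph{condition} is a Boolean combination of expressions $\exists\lambda$, where $\exists\lambda$ holds at $w$ iff $w,y\models\lambda$ for some $y$. We abbreviate $\neg\exists\neg\lambda$ by $\forall\lambda$, and $\forall(A\to B)$ by $A\subseteq B$.

\begin{definition}[Specifications]
A \emph{specification} is a finite set of constraints of the following forms, where $\sigma$ is a condition.
\begin{itemize}
\item $\Root(\sigma)$, $\All(\sigma)$, $\Leaf(\sigma)$: $\sigma$ holds at $r$, at all nodes, at all leaves, respectively.
\item $\Exact(A)$: if $y\in A(w)$, then $y\in A(\ell)$ for some leaf $\ell\ge w$.
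\item $\Pass(\lambda,A,B)$: $B(r)=L$, and if $w,y\models\lambda$, then $y\in A(u)\setminus B(u)$ for some $u\le w$.
\end{itemize}
A register tree satisfying the constraints is a \emph{solution}. It is \emph{sharp} if in each $\Pass$ constraint $u$ can always be chosen so that $u=w$, or $y\notin A(u')$ for all $u'>u$.
\end{definition}

\begin{definition}[Layout]
A \emph{layout} of a register tree in a linear order $I\supseteq L$ is a map $\rho:N\to I$, with all values below all points of $L$, that sends each chain $\{u\mid u\le w\}$ isomorphically onto the interval $[\rho(r),\rho(w)]$ of $I$.
\end{definition}

\subsection{A Translation into $\Lm$}

We use four further variables. The variable $\vn$ marks the nodes and $\vl$ marks the instants in $L$. The variable $\vp$ marks a history that leaves the tree at a node and displays its registers, and $\ve$ marks histories that leave at a leaf. Put
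$$\pi:=\vn\wedge\g\vp,\qquad \cone(\phi):=\ach(\vp\wedge\phi)\wedge\neg\ach\phi .$$
The map $*$ fixes registers, commutes with Boolean connectives, and satisfies $(\g\lambda)^*=\g(\vl\to\lambda^*)$ and $(\exists\lambda)^*=\f(\vl\wedge\lambda^*)$.

\begin{definition}[The Formula $\Phi_\Xi$]
Let $\Xi$ be a specification. We assume that it contains $\Root(\forall B)$ whenever it contains $\Pass(\lambda,A,B)$. Then $\Phi_\Xi$ is the conjunction of $\vn$, of $\Box(\pi\to\g(\cone(\vl)\vee\cone(\neg\vl)))$, of $\Box(\pi\to\sigma^*)$ for each $\Root(\sigma)$, and of $\Box(\phi\wedge\g\phi)$ for each $\phi$ below.
\begin{itemize}
\item[{\rm\textbf{(F1)}}] $q\to\Box q$, for each register $q$ and each $q\in\{\vn,\vp,\vl,\ve\}$.
\item[{\rm\textbf{(F2)}}] $\neg\vn\to\g\neg\vn$, \ $\vp\to\g\vp$, \ and \ $\vl\vee\vp\to\neg\vn$.
\item[{\rm\textbf{(F3)}}] $\vn\to(\g\neg\vn\vee\f(\vn\wedge\g\neg\vn))\wedge\f\vl\wedge\Diamond\g\vp\wedge\Diamond\g\neg\vp$.
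\item[{\rm\textbf{(F4)}}] $\vn\wedge\g\neg\vn\wedge\f\ve\to\Box\g\neg\vn$.
\item[{\rm\textbf{(F5)}}] $\pi\to\g(\vl\wedge\neg A\to\cone(\neg A))$, for each register $A$.
\item[{\rm\textbf{(F6)}}] $\pi\to\sigma^*$ for each $\All(\sigma)$, and $\pi\wedge\Box\g\neg\vn\to\sigma^*$ for each $\Leaf(\sigma)$.
\item[{\rm\textbf{(F7)}}] For each $\Exact(A)$, the two formulae
$$\pi\to\g(\vl\wedge A\to\ve\vee\ach\neg(\ve\wedge A)),\qquad \vl\wedge\neg\vp\to\neg\ach\neg(\ve\wedge A).$$
\item[{\rm\textbf{(F8)}}] For each $\Pass(\lambda,A,B)$, the formula
$$\pi\to\g\Big(\vl\wedge\lambda^*\to(A\wedge\neg B)\vee\big(\ach(\neg B\wedge\neg(\vp\wedge A))\wedge\neg\ach\neg B\big)\Big).$$
\end{itemize}
\end{definition}

\begin{lemma}\label{extract}
If $\Phi_\Xi$ is satisfiable, then $\Xi$ has a solution.
\end{lemma}

\begin{proof}
Let $\Phi_\Xi$ hold at a pair with moment $r$. Then (F1)--(F8) hold at all pairs $m/h$ with $m\ge r$. By (F1), the variables depend there only on $m$. Let $N$ be the set of $\vn$-moments $m\ge r$. By (F2) it is downward closed above $r$. By (F3) each history through $r$ has a last node. Since every chain extends to a history, every chain of nodes has an upper bound in $N$. A \emph{probe} of a node $w$ is a history on which $\pi$ holds at $w$. Each node has a probe, by (F3).

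We first show:
\begin{itemize}
\item[$(\dagger)$] if $h$ is a probe of $w$, $x>t(w)$ and $h,x\models\cone(\phi)$, then $h',x\models\phi$ for all $h'\in H_w$.
\end{itemize}
Let $v$ witness $\ach(\vp\wedge\phi)$. It does not witness $\ach\phi$, so $\phi$ holds at $x$ throughout $H_v$. Hence $\vp$ fails at $x$ somewhere in $H_v$. By (F2), $v$ is not a $\vp$-moment. So $v\le w$ and $H_w\subseteq H_v$, which proves $(\dagger)$.

By $(\dagger)$ at $r$, all histories in $H_r$ satisfy $\vl$ at the same instants after $t(r)$. Let $L$ be this set of instants. It is non-empty by (F3), and lies after all nodes by (F2). Define
$$A(w)=\{y\in L\mid h,y\models A\text{ for some }h\in H_w\}.$$
These sets shrink along $N$. By (F5) and $(\dagger)$, each probe $h$ of $w$ satisfies $A$ at exactly the points of $A(w)$. Hence $h,y\models\lambda^*$ iff $w,y\models\lambda$, and the $\Root$, $\All$ and $\Leaf$ constraints hold.

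For $\Exact(A)$, let $y\in A(w)$ and let $h$ be a probe of $w$. We claim that some history in $H_w$ satisfies $\ve\wedge A$ at $y$. If $h$ does not, then (F7) gives a witness $v$ for $\ach\neg(\ve\wedge A)$ on $h$. By (F3), some history in $H_w$ satisfies $\neg\vp$ at $y$. If $v<w$, then $v$ is a witness for that history too, contradicting (F7). So $v\ge w$, and the negative condition proves the claim. The last node $\ell\ge w$ of the history obtained is a leaf by (F4), and $y\in A(\ell)$.

For $\Pass(\lambda,A,B)$, let $w,y\models\lambda$ with $y\notin A(w)\setminus B(w)$, and let $h$ be a probe of $w$. By (F8) there is a witness $v$ for $\ach(\neg B\wedge\neg(\vp\wedge A))$ that does not witness $\ach\neg B$. So at $y$ no history in $H_v$ satisfies $B$, and some history in $H_v$ satisfies $A$. As $y\in B(r)$, we have $v>r$. If $v>w$, then $y\in A(w)$, so $h,y\models\vp\wedge A$, against the positive condition. Thus $v\le w$ is a node with $y\in A(v)\setminus B(v)$. \qed
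\end{proof}

\noindent Call a model \emph{simple} if its valuation does not depend on histories, agent 1 has at most two choices at each moment, and every other agent has only one.

\begin{lemma}\label{build}
If $\Xi$ has a sharp solution with a layout $\rho$ in $I$, then $\Phi_\Xi$ is satisfiable in a simple model with flow $I$.
\end{lemma}

\begin{proof}
Place each node $w$ at instant $\rho(w)$, and put one moment below $r$ at each instant before $\rho(r)$. Above each node $w$ attach two new chains $\{(w,c,x)\mid x>\rho(w)\}$, for $c=0,1$. Let $h_{w,c}$ be the history containing such a chain. There are no other histories, since a chain of nodes has an upper bound $w$ and is then properly contained in $h_{w,0}$. So (B2) holds. At a node $w$, agent 1 chooses between $\{h_{w,1}\}$ and $H_w\setminus\{h_{w,1}\}$. All other partitions are trivial.

Nodes satisfy only $\vn$. The moment $(w,c,x)$ satisfies $\vp$ iff $c=1$, $\vl$ iff $x\in L$, $\ve$ iff $w$ is a leaf, and $A$ iff $x\in A(w)$. Nothing else is true. Thus $h_{w,1}$ is the only probe of $w$.

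Let $\phi$ be a Boolean combination of variables other than $\vp$, and let $x>\rho(w)$. A witness for $\ach\phi$ on $h_{w,c}$ at $x$ must be a node $v\le w$. The histories $h_{v,0}$ and $h_{v,1}$ agree on $\phi$ at $x$. So if the choice $H_v\setminus\{h_{v,1}\}$ meets the positive condition, the negative condition fails. It follows that:
\begin{itemize}
\item[(i)] $h_{w,0},x\not\models\ach\phi$;
\item[(ii)] $h_{w,1},x\models\ach\phi$ iff at $x$ the formula $\phi$ holds on $h_{w,1}$ but not throughout $H_w$.
\end{itemize}
If $\phi$ holds at $x$ throughout $H_w$, then $w$ witnesses $\ach(\vp\wedge\phi)$ on $h_{w,1}$, and so $h_{w,1},x\models\cone(\phi)$ by (ii). This gives (F5) and the conjunct about $\cone(\vl)$. The formulae (F7) follow from (i), (ii) and exactness.

For (F8), let $w,y\models\lambda$ with $y\notin A(w)\setminus B(w)$. Sharpness gives $u<w$ such that $y\in A(u)\setminus B(u)$ and $y\notin A(u')$ for all $u'>u$. At $y$ no history in $H_u$ satisfies $B$, and $h_{u,1}$ is the only one satisfying $\vp\wedge A$. So $u$ is the required witness on $h_{w,1}$, and $\ach\neg B$ fails there by (ii). The remaining conjuncts are immediate, and $\Phi_\Xi$ holds at $r$. \qed
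\end{proof}

\section{Expressing Well-Orders}\label{well}

\subsection{Clocks}

A clock associates points of $L$ with nodes along a branch. It spends two phases on each point, which will let us express strict progress.

\begin{definition}[Clocks]
A \emph{clock} is a triple of registers $C_0,C_1,C_2$ subject to $\All(C_2\subseteq C_1\wedge C_1\subseteq C_0)$ and to one of the constraints
$$\All(\forall(C_0\to\g C_2))\quad\text{(forward)},\qquad \All(\forall(\f C_0\to C_2))\quad\text{(backward)}.$$
We say that $y'$ \emph{follows} $y$ if $y'>y$ (forward) or $y'<y$ (backward). For $c\in\{0,1\}$, a node $u$ has the \emph{reading} $(y,c)$ if $y\in C_c(u)\setminus C_{c+1}(u)$. The reading $(y,c)$ \emph{precedes} $(y',c')$ if $y'$ follows $y$, or $y=y'$ and $c>c'$. The clock \emph{runs through} $\lambda$ if it is also subject to $\Leaf(\forall\neg C_1)$ and $\Pass(\lambda\wedge\neg C_1,C_c,C_{c+1})$ for $c=0,1$.
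\end{definition}

\begin{lemma}\label{clock}
(i) If $u$ and $u'$ are comparable and a reading of $u$ precedes a reading of $u'$, then $u<u'$. (ii) If the clock runs through $\lambda$, $\ell$ is a leaf and $\ell,y\models\lambda$, then both $(y,1)$ and $(y,0)$ are readings of nodes $\le\ell$.
\end{lemma}

\begin{proof}
Let the readings in (i) be $(y,c)$ and $(y',c')$. If $y'$ follows $y$, then $y'\in C_2(u)\setminus C_2(u')$. Otherwise $y\in C_1(u)\setminus C_1(u')$. As registers shrink, $u<u'$. Part (ii) is immediate. \qed
\end{proof}

\noindent In the solutions we construct, clocks take only \emph{standard values}. A clock is \emph{unstarted} if its registers equal $L$, and \emph{finished} if they are empty. Otherwise it has a reading $(y,c)$, where $C_2$ is the set of points following $y$, $C_0=C_2\cup\{y\}$, and $C_1$ equals $C_0$ for $c=1$ and $C_2$ for $c=0$. Readings will strictly advance along each branch. No node above one with reading $(y,c)$ then has $y\in C_c$, so the $\Pass$ constraints of a clock are sharp whenever they hold.

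\subsection{The Specification $\wo$}

The idea is to divide an interval $J$ of points repeatedly into three parts, while a clock runs backward through the points themselves. The register $R$ records the left end of $J$, the register $K$ retains the dividing points, and $M$ holds points that can survive to a leaf.

\begin{definition}[The Specification $\wo$]
The constraints are:
\begin{itemize}
\item[{\rm\textbf{(W1)}}] $\All(\forall(S\leftrightarrow\neg S'))$ and $\Root(\exists S)$;
\item[{\rm\textbf{(W2)}}] $C$ is a backward clock running through $S\vee\f S$;
\item[{\rm\textbf{(W3)}}] $\All(\exists J\wedge M\subseteq J\wedge J\subseteq R\wedge K\subseteq R\wedge\forall(R\to\g R))$, together with $\Exact(M)$ and $\Exact(R)$;
\item[{\rm\textbf{(W4)}}] $\All(\exists(C_0\wedge\neg C_1)\to\forall(R\wedge\f J\to J))$;
\item[{\rm\textbf{(W5)}}] $\All(\exists(C_1\wedge\neg C_2)\to\exists(R\wedge\neg J\wedge\f(M\wedge\f(\neg J\wedge\f J))))$;
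\item[{\rm\textbf{(W6)}}] $\All(\exists\neg R\to\exists(\neg R\wedge\g R))$ and $\Pass(\neg R\wedge\g R,K,J)$;
\item[{\rm\textbf{(W7)}}] $\All(\forall(S\wedge\neg C_1\to\g(S\to\neg J)))$.
\end{itemize}
\end{definition}

\noindent Both $S$ and its complement $S'$ shrink, so $S$ is the same non-empty set at all nodes. We call a node with reading $(y,c)$ a $(y,c)$-node, and write $J(w)<z$ if all members of $J(w)$ are below $z$. Constraint (W4) says that at a $(y,0)$-node $w$,
\begin{equation}\label{cut}
z\in R(w)\setminus J(w)\quad\text{implies}\quad J(w)<z .
\end{equation}
A \emph{descending sequence} is a strictly decreasing sequence of points indexed by an ordinal. We write $s'\sqsubset s$ if $s'$ is a proper initial segment of $s$.

\begin{lemma}\label{stretch}
In a solution of $\wo$, let $y\in S$ and let $w$ be a $(y,0)$-node with $J(w)<b$. Then there is a map $f$ from the descending sequences below $y$ to the points $\le b$, such that $s'\sqsubset s$ implies $f(s)<f(s')$.
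\end{lemma}

\begin{proof}
We define $f(s)$ by recursion on the length of $s$. When this length is not a limit, we also choose an $(x,0)$-node $w_s$, where $x$ is the last entry of $s$. We start with $w_\emptyset=w$ and $f(\emptyset)=b$. Besides the monotonicity of $f$, we maintain the following for all $s,s'$ of non-limit length:
\begin{itemize}
\item[(a)] $J(w_s)<f(s)$;
\item[(b)] $s'\sqsubset s$ implies $w_{s'}<w_s$;
\item[(c)] $R(w_{sx})\subsetneq R(w_s)$ for each one-step extension $sx$ of $s$.
\end{itemize}
By lemma \ref{clock}, below every leaf there are an $(x,1)$-node and an $(x,0)$-node for each $x<y$.

\emph{Extending $s$ of non-limit length by $x$.} Take a leaf above $w_s$ and an $(x,1)$-node $u$ below it. Then $u>w_s$. By (W5) there are $z_1<z_2<z_3<z_4$ with
$$z_1\in R(u)\setminus J(u),\quad z_2\in M(u),\quad z_3\notin J(u),\quad z_4\in J(u).$$
Take a leaf above $u$ with $z_2\in M$, and let $w_{sx}$ be an $(x,0)$-node below it. Then $w_{sx}>u$, so $J(w_{sx})$ contains $z_2$ but neither $z_1$ nor $z_3$. By (\ref{cut}) we have $z_1\notin R(w_{sx})$, which gives (c). Since $R$ is upward closed, $z_3\in R(w_{sx})$, and so $J(w_{sx})<z_3$. Put $f(sx)=z_3$. As $z_4\in J(w_s)$, we have $f(sx)<z_4<f(s)$.

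\emph{Defining $f(s)$ for $s$ of limit length.} For the rest of the proof, $s'$ ranges over the proper initial segments of $s$ of non-limit length. The nodes $w_{s'}$ form a chain, so some leaf $\ell$ lies above them all. Let $f(s)$ be any member of $J(\ell)$. By (a), $f(s)<f(s')$ for all $s'$. Note that $\ell$ and $f(s)$ are fixed before the next entry is known.

\emph{Extending this $s$ by $x$.} Let $v\le\ell$ be an $(x,1)$-node. It lies above every $w_{s'}$, and so $R(v)\subsetneq R(w_{s'})$ by (c). By (W6), $L\setminus R(v)$ has a greatest element $z$. Since each $R(w_{s'})$ is upward closed, it contains $z$. Also $z<f(s)$, because $f(s)\in J(\ell)\subseteq R(v)$. As $f(s)\in J(w_{s'})$, (\ref{cut}) yields $z\in J(w_{s'})$ for all $s'$.

The $\Pass$ constraint of (W6) now gives $u\le v$ with $z\in K(u)\setminus J(u)$. Since $z\notin J(u)$, the node $u$ lies above every $w_{s'}$. Since $z\in R(u)$, some leaf above $u$ has $z\in R$. Let $w_{sx}$ be an $(x,0)$-node below that leaf. We have $x\in C_1(v)\subseteq C_1(u)$, and hence $w_{sx}>u$. Thus $z\in R(w_{sx})\setminus J(w_{sx})$, and $J(w_{sx})<z$ by (\ref{cut}). Put $f(sx)=z<f(s)$. \qed
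\end{proof}

\begin{lemma}\label{wosound}
In every solution of $\wo$, the set $S$ is well-ordered.
\end{lemma}

\begin{proof}
Suppose that $y_0>y_1>\cdots$ lie in $S$. By (W6) and (W3), $R(r)=L$. So for each $n$ some leaf has $y_{2n}\in R$. Let $w_n$ be a $(y_{2n+1},0)$-node below that leaf. By (W7), $y_{2n}\notin J(w_n)$, and so $J(w_n)<y_{2n}$ by (\ref{cut}). Lemma \ref{stretch} provides a map $f_n$ from the descending sequences below $y_{2n+1}$ to the points $\le y_{2n}$. Define, by recursion on the ordinal $\alpha$ and simultaneously for all $n$,
$$x^n_\alpha=f_n\big(\langle x^{n+1}_\beta\mid\beta<\alpha\rangle\big).$$
Inductively the argument is a descending sequence, with entries at most $y_{2n+2}<y_{2n+1}$. So $x^n_\alpha$ is defined, and $x^n_\alpha<x^n_\beta$ for $\beta<\alpha$. Thus $\alpha\mapsto x^0_\alpha$ injects the ordinals into the set $L$, a contradiction. \qed
\end{proof}

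\begin{lemma}\label{wocomp}
For each ordinal $\delta\ge1$, $\wo$ has a sharp solution in which $S$ has order type $\delta$. All its maximal chains have the same order type $E_0$, the reverse of a successor ordinal. If $\delta$ is finite (countable), then so are $E_0$ and $L$.
\end{lemma}

\begin{proof}
All arithmetic is ordinal arithmetic, and a \emph{multiple} of $\gamma$ is an ordinal $\gamma\cdot\xi$. For $\xi\le\delta$ let $\nu_\xi=3^{\sup\{\nu_\zeta+1\,\mid\,\zeta<\xi\}}$. This sequence strictly increases, and $\nu_\xi$ is a multiple of $3^{\nu_\zeta}$ for $\zeta<\xi$. Put
$$\eta=\nu_\delta,\qquad\theta=3^{\eta+1},\qquad L=\{y\mid0<y<\theta\},\qquad S=\{\nu_\xi\mid\xi<\delta\}.$$
At the root the clock is unstarted and $J=K=R=L$. The other nodes are the triples $(k,c,a)$, where $1\le k\le\eta$, $c\in\{0,1\}$, and $a<\theta$ is a multiple of $3^{k+c}$. Such a node has reading $(k,c)$, and
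$$K=(a,\,a+3^{k+c}),\qquad R=(a,\theta),\qquad
J=\begin{cases}K&\text{if }c=0,\\ K\setminus\{a+3^k,\,a+3^k\cdot2\}&\text{if }c=1.\end{cases}$$
Here $K$ and $R$ are open intervals, and $K$ contains no multiple of $3^{k+c}$. At every node, $M$ consists of the members of $K$ that are not multiples of 3, and $S'=L\setminus S$.

Put $u<u'$ iff the reading of $u$ precedes that of $u'$ and $K(u')\subseteq K(u)$. Each node has exactly one predecessor for each preceding reading. The clock runs backward through ordinals, so every non-empty chain has a greatest element. The leaves are the nodes $(1,0,a)$. No node above $(k,1,a)$ has a multiple of $3^k$ in $K$, so $J$ shrinks. The other registers plainly shrink as well.

Constraints (W1)--(W4) are immediate. For exactness of $R$, use the leaf with the same $a$; for $M$, use the leaf whose interval contains the given point. For (W5) take $z_1=a+3^k$, $z_2=z_1+1$, $z_3=a+3^k\cdot2$ and $z_4=z_3+1$. For (W7), let $y\in S\setminus C_1$ at $(k,c,a)$. Then $k+c\le y$, so all larger members of $S$ are multiples of $3^{k+c}$ and lie outside $J$.

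For (W6), let $w=(k,c,a)$. If $a=0$, then $R(w)=L$. Otherwise $a$ is the only point satisfying $\neg R\wedge\g R$. The normal form of $a$ in base 3 gives $a=a'+3^{m}\cdot d$, where $d\in\{1,2\}$, $a'$ is a multiple of $3^{m+1}$, and $k+c\le m\le\eta$. The node $u=(m,1,a')$ lies below $w$, and $a\in K(u)\setminus J(u)$. No node above $u$ has $a\in K$, so the constraint holds sharply. \qed
\end{proof}

\section{The Complexity of $\astit$}\label{so}

\subsection{Second-Order Logic on Ordinals}

For sets of ordinals, write $X\preceq Y$ if the order type of $X$ is at most that of $Y$. Write $X\lhd Y$ if some member of $X$ is below some member of $Y$.

\begin{definition}[Ordinal Sentences]
An \emph{ordinal sentence} has the form
$$Q_1X_1\cdots Q_nX_n\Big(\beta\wedge\bigwedge_{(i,j)\in P}X_i\preceq X_j\Big),$$
where $P$ is a set of pairs of indices and $\beta$ is a Boolean combination of atoms $X_i\subseteq X_j$ and $X_i\lhd X_j$. In a well-order, the quantifiers range over all subsets.
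\end{definition}

\begin{lemma}\label{normal}
From a second-order sentence $\psi$ one can compute an ordinal sentence that is true in some ordinal $\delta\ge1$ iff $\psi$ has a model. If $\psi$ has a finite (countable) model, then $\delta$ can be taken finite (countable).
\end{lemma}

\begin{proof}
We may assume that $\psi$ is relational, that its relation symbols are existentially quantified, and that all arities are at most $d\ge1$. We first work in monadic second-order logic with $<$ and $\preceq$, where equality of order types is definable. Given a set $B$, put $p(\xi,\zeta)=\gamma$ iff there is $b\in B$ with $b\le\gamma$ such that $B\cap[0,b)$ has the type of $[0,\xi)$ and $[b,\gamma)$ has the type of $[0,\zeta)$. This defines a partial function. Code tuples by $\langle\xi\rangle=\xi$ and $\langle\bar\xi,\zeta\rangle=p(\langle\bar\xi\rangle,\zeta)$.

Consider the sentence saying that there are $B$ and $\kappa>0$ such that, for each $m\le d$, the coding of $m$-tuples from $[0,\kappa)$ is total and injective, and $\psi$ holds on $[0,\kappa)$ when relations are represented by sets of codes. If this sentence is true in an ordinal, then $\psi$ has a model. If $\psi$ has a model of size $\kappa$, then the sentence is true in the ordinal $\kappa^d+1$, with $B$ the set of multiples of $\kappa$.

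It remains to normalize. Push negations inward, and replace $\neg(X\preceq Y)$ by the equivalent statement that $Y\preceq X\cap[0,x)$ for some $x\in X$. Replace individuals by singletons, using $\subseteq$ and $\lhd$, and pass to prenex form. Now $\preceq$ occurs only positively. Replace each occurrence $X\preceq Y$ by $X=X'\wedge Y=Y'$, where $X',Y'$ are fresh innermost existential variables, and add $X'\preceq Y'$ as a conjunct of the matrix. This preserves truth, since $X'=Y'=\emptyset$ can be used when $X\preceq Y$ fails. \qed
\end{proof}

\subsection{A Specification for Ordinal Sentences}

\begin{definition}[The Specification $\Xi_\chi$]
For an ordinal sentence $\chi$ as above, $\Xi_\chi$ extends $\wo$ by the following constraints, on fresh registers.
\begin{itemize}
\item[{\rm\textbf{(V1)}}] For each $j$: $\All(\forall(S\leftrightarrow X_j^+\vee X_j^-))$ and $\Leaf(\forall\neg(X_j^+\wedge X_j^-))$.
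\item[{\rm\textbf{(V2)}}] $\Leaf(\beta')$, where $\beta'$ results from $\beta$ by replacing $X_i\subseteq X_j$ with $X_i^+\subseteq X_j^+$, and $X_i\lhd X_j$ with $\exists(X_i^+\wedge\f X_j^+)$.
\item[{\rm\textbf{(V3)}}] For each $j$ with $Q_j=\forall$: a forward clock $D^j$ running through $S$, the constraints $\Exact(X_j^+)$ and $\Exact(X_j^-)$, and, for all $i<j$,
$$\All(\exists\neg D^j_2\to\forall\neg(X_i^+\wedge X_i^-)).$$
In addition, $\All(\forall(X_j^+\wedge X_j^-\leftrightarrow S\wedge D^j_1))$.
\item[{\rm\textbf{(V4)}}] For each $(i,j)\in P$: two new forward clocks $U$ and $V$, with $U$ running through $X_i^+$, and for $c=0,1$,
$$\All(\exists(U_c\wedge\neg U_{c+1})\to\exists(V_c\wedge\neg V_{c+1}\wedge X_j^+\wedge\neg X_j^-)).$$
\end{itemize}
\end{definition}

\noindent A point of $S$ is \emph{decided} for $X_j$ at a node if it lies in only one of $X_j^+$ and $X_j^-$. By (V1) it is then decided in the same way at all higher nodes. The \emph{value} of $X_j$ at a leaf $\ell$ is $X_j^+(\ell)\subseteq S$.

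\begin{lemma}\label{chisound}
If $\Xi_\chi$ has a solution, then $\chi$ is true in some ordinal $\delta\ge1$.
\end{lemma}

\begin{proof}
By lemma \ref{wosound}, $S$ is a non-empty well-order. We show that $\chi$ is true in it. Call $(Y_1,\dots,Y_j)$ \emph{realized} if it lists the values of $X_1,\dots,X_j$ at some leaf.

\textbf{(i)} The values $Y_1,\dots,Y_n$ at any leaf $\ell$ satisfy the matrix of $\chi$. For $\beta$ this is (V2). Let $(i,j)\in P$. For each $y\in Y_i$ choose nodes $u_y^1,u_y^0\le\ell$ with $U$-readings $(y,1)$ and $(y,0)$. By (V4), $u^c_y$ has a $V$-reading $(z_y^c,c)$ with $z_y^c\in Y_j$. If $y<y'$, then lemma \ref{clock} for $U$ gives $u_y^1<u_y^0<u_{y'}^1$. The same lemma for $V$ gives $z_y^1\le z_y^0<z_{y'}^1$. So $y\mapsto z_y^1$ embeds $Y_i$ in $Y_j$, and $Y_i\preceq Y_j$.

\textbf{(ii)} Let $Q_j=\forall$, and let a leaf $\ell$ realize $(Y_1,\dots,Y_{j-1})$. We claim that $(Y_1,\dots,Y_{j-1},Y)$ is realized for every $Y\subseteq S$. Add a top element $\infty$ to $S$. By recursion on $y$ we choose a leaf $\ell_y$ whose value of $X_j$ agrees with $Y$ below $y$. For $y\in S$ we also choose a node $u_y\le\ell_y$ with $D^j$-reading $(y,1)$. Each $\ell_y$ will lie above all earlier $u_{y'}$, so the nodes $u_y$ form a chain by lemma \ref{clock}. By (V3), at $u_y$ the point $y$ is undecided for $X_j$, while all smaller points of $S$ are decided, in agreement with $Y$.

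For $y=\min S$ take $\ell_y=\ell$. If $y$ has an immediate predecessor $y'$, then exactness of $X_j^+$ or $X_j^-$ gives a leaf above $u_{y'}$ that decides $y'$ as $Y$ does. Otherwise take any leaf above the chain of earlier nodes. In the end $X_j$ has value $Y$ at $\ell_\infty$. By (V3), $X_1,\dots,X_{j-1}$ are completely decided at $u_{\min S}$, which lies below both $\ell$ and $\ell_\infty$. This proves the claim.

Every realized tuple of length less than $n$ has some realized extension. So (i), (ii) and downward induction on $j$ show that each realized $j$-tuple satisfies the formula obtained from $\chi$ by deleting its first $j$ quantifiers. The case $j=0$ is the lemma. \qed
\end{proof}

\begin{lemma}\label{chicomp}
If $\chi$ is true in $\delta\ge1$, then $\Xi_\chi$ has a sharp solution with a layout in $E+L$, where $E=E_0+\gamma$ for a successor ordinal $\gamma$. If $\delta$ is finite (countable), then so are $E$ and $L$.
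\end{lemma}

\begin{proof}
Start from the solution of lemma \ref{wocomp}, and fix Skolem functions for $\chi$ on $S\cong\delta$. We extend the tree above each current leaf in finitely many stages: first one for each $X_j$, in order, and then one for each pair in $P$. The clock $C$ is finished at all new nodes. Every other clock is unstarted before its stage and finished after it, and $X_j^+=X_j^-=S$ before stage $j$. Registers not mentioned keep their values.
\begin{itemize}
\item If $Q_j=\exists$, add one node, which decides $X_j$ according to its Skolem function.
\item If $Q_j=\forall$, add nodes $(y,1,g)$ with $y\in S$ and $g\subseteq S\cap[1,y)$, nodes $(y,0,g)$ with $y\in S$ and $g\subseteq S\cap[1,y]$, and a final node for each $g\subseteq S$. Order them by precedence of $(y,c)$ and restriction of $g$. The clock $D^j$ reads $(y,c)$ at $(y,c,g)$ and is finished at final nodes. Put $X_j^+=g\cup(S\cap D^j_1)$ and $X_j^-=S\setminus g$.
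\item For $(i,j)\in P$, the values $Y_i,Y_j$ at the current leaf admit an order embedding $e:Y_i\to Y_j$. Add a chain of nodes $(y,c)$, for $y\in Y_i$ and $c\in\{0,1\}$, at which $U$ reads $(y,c)$ and $V$ reads $(e(y),c)$. End it with a node at which both clocks are finished.
\end{itemize}
In each stage every chain lies below a final node; in the second case, use the union of its sets $g$. So the result is a register tree. Constraints (V1)--(V4) hold by construction, and the $\Pass$ constraints of the clocks hold sharply. The constraints of $\wo$ and their sharpness persist, since $J,K,R,M$ are constant above each leaf of the original tree. The new part of each branch is well-ordered. Mapping the old nodes to $E_0$ and the new nodes to their ordinal ranks gives the layout. \qed
\end{proof}

\subsection{Main Results}

For a second-order sentence $\psi$, let $\Phi_\psi$ denote $\Phi_{\Xi_\chi}$, where $\chi$ is given by lemma \ref{normal}. This is a formula of $\Lm$, computable from $\psi$.

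\begin{theorem}[Second-Order Completeness]\label{main}
For each non-empty finite set of agents, validity for $\La$, validity for $\Lm$, and validity in full second-order logic are many-one equivalent. The same holds when only simple models are admitted.
\end{theorem}

\begin{proof}
If $\Phi_\psi$ is satisfiable, then $\psi$ has a model by lemmas \ref{extract}, \ref{chisound} and \ref{normal}. If $\psi$ has a model, then $\Phi_\psi$ is satisfiable in a simple model by lemmas \ref{normal}, \ref{chicomp} and \ref{build}. So $\psi$ is valid iff $\neg\Phi_{\neg\psi}$ is valid, in either sense.

Conversely, present a model as a relational structure whose elements are moments, instants and names of histories. Its relations express the orders, the map $t$, membership, sameness of choice, and the valuation. One second-order sentence says that a structure presents a (simple) model; second-order quantification is needed only to say that the names correspond exactly to the maximal chains. The truth clauses are first-order. This reduces validity for $\La$ to second-order validity. \qed
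\end{proof}

\begin{corollary}
(i) $\astit$ has no sound and complete calculus with a recursively enumerable set of proofs. (ii) It is not the logic of any class of relational frames defined by a recursively enumerable first-order theory, under first-order truth clauses. (iii) There is a formula of $\Lm$ that is valid iff the continuum hypothesis holds.
\end{corollary}

\begin{proof}
In (i) and (ii) the logic would be recursively enumerable. For (iii), apply the reduction to a second-order sentence that is valid iff the continuum hypothesis holds (see \cite{Vaa01}). \qed
\end{proof}

\noindent The flows used so far are unusual, and one might hope for an axiomatization over a more familiar notion of time. The next theorem excludes this.

\begin{theorem}[Fixed Flows]\label{flows}
(i) Let $I$ be an infinite linear order. Let $\Lambda\subseteq\Lm$ contain all valid formulae of $\Lm$, and only formulae valid over $I$. Then $\Lambda$ is $\Pi^0_1$-hard, and hence not recursively enumerable. (ii) True second-order arithmetic is many-one reducible to validity for $\Lm$ over $\mathbb{R}$.
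\end{theorem}

\begin{proof}
Take a solution from lemma \ref{chicomp}, with layout $\rho$. Suppose that $E+L$ is embedded in $I$ so that, for each $x\in[\min E,\max E]$, there is a least element $x^+\ge x$ of $E$. Replace each node $u$ by copies $(u,x)$, one for each $x\in[\min E,\max E]$ with $x^+=\rho(u)$. Copies have the registers of their originals and are ordered componentwise. The result is a register tree with a layout in $I$. It is still a sharp solution: in a $\Pass$ constraint, use the given node itself or the last copy of $u$. So lemma \ref{build} applies with flow $I$.

(i) Let $\psi$ be the conjunction of a first-order sentence $\psi_0$ with a second-order sentence expressing finiteness. If $\psi_0$ has no finite model, then $\neg\Phi_\psi$ is valid and belongs to $\Lambda$. Otherwise $E+L$ can be taken finite, and any embedding into $I$ is as required. Then $\Phi_\psi$ is satisfiable over $I$, so $\neg\Phi_\psi\notin\Lambda$. By Trakhtenbrot's theorem \cite{Tra50}, the set of first-order sentences without finite models is $\Pi^0_1$-complete.

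(ii) Let $\psi$ be the conjunction of the second-order Peano axioms with the negation of a sentence $\psi_0$ of second-order arithmetic. If $\psi_0$ is true, then $\neg\Phi_\psi$ is valid. Otherwise $\psi$ has a countable model, and $E$ and $L$ can be taken countable. The countable complete order $E$ embeds as a closed subset of $[0,1]$, and $L$ embeds in $(1,\infty)$. So $\Phi_\psi$ is satisfiable over $\mathbb{R}$. \qed
\end{proof}

\noindent Part (i) covers the logic of any class of frames that includes all frames over some infinite flow. One example is the class of frames without \emph{busy choosers} \cite{BelPerXu01}, i.e.\ without infinitely many non-trivial choices of an agent along a bounded chain. That class includes all frames over $\mathbb{N}$.

\section{The Tense-free Logic}\label{free}

A tense-free formula is evaluated at a single instant. Along a history, the set of its subformulae that are already settled to hold at that instant can grow only finitely often. We classify the ways in which it can grow.

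A \emph{one-moment model} is a non-empty set $W$ with a valuation and equivalence relations $\sim_i$, such that any selection of one class per agent has non-empty intersection. Here $\Box$ ranges over $W$, and $[i]$ over the $\sim_i$-class. Satisfiability of formulae with only these modalities in such models is the satisfiability problem of $\ldm$, which is decidable \cite{Xu94a,BalHerTro08}.

\begin{definition}[States, Rounds and Drifts]
Let $\Sigma$ be a finite set of tense-free formulae closed under subformulae. Its members of the form $[i]^a\psi$ are \emph{achievements}. A \emph{state} is a set $\Gamma\subseteq\Sigma$ such that $[i]^a\psi\in\Gamma$ implies $\psi\in\Gamma$.
\begin{itemize}
\item $\Gamma$ is \emph{final} if it is the set of members of $\Sigma$ true throughout some one-moment model, where achievements are treated as variables and each is true everywhere or nowhere.
\item A \emph{round} from $\Gamma$ is a one-moment model with an \emph{outcome} state $o(u)\supseteq\Gamma$ for each $u\in W$, such that for all $u$ and all achievements $[i]^a\psi$:
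\begin{itemize}
\item[{\rm\textbf{(R1)}}] if $\psi\in\Gamma$, then $[i]^a\psi\in o(u)$ iff $[i]^a\psi\in\Gamma$;
\item[{\rm\textbf{(R2)}}] if $\psi\in o(u)\setminus\Gamma$, then $[i]^a\psi\in o(u)$ iff $\psi\in o(u')$ for all $u'\sim_iu$.
\end{itemize}
\item A \emph{drift} from $\Gamma$ is a state $\Delta\supsetneq\Gamma$ with the same achievements as $\Gamma$.
\end{itemize}
\end{definition}

\begin{definition}[Good States]
By recursion on $|\Sigma\setminus\Gamma|$, a state $\Gamma$ is \emph{good} if one of the following holds.
\begin{itemize}
\item[{\rm\textbf{(G1)}}] $\Gamma$ is final.
\item[{\rm\textbf{(G2)}}] There is a round from $\Gamma$ whose outcomes are good proper supersets of $\Gamma$ with intersection $\Gamma$.
\item[{\rm\textbf{(G3)}}] There is a good drift from $\Gamma$. Moreover, for each $\psi\in\Sigma\setminus\Gamma$ there is a round from $\Gamma$ that has $\Gamma$ as an outcome, whose other outcomes are good, and in which one of these other outcomes omits $\psi$.
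\end{itemize}
\end{definition}

\noindent In (G3) a history may return to $\Gamma$ infinitely often. Such a history must still reach the instant of evaluation, and the drift supplies its continuation.

\begin{lemma}\label{good}
Let $\phi$ be tense-free, and let $\Sigma$ be the set of subformulae of $\neg\phi$. Then $\phi$ is satisfiable iff some good state contains neither $\neg\phi$ nor any achievement.
\end{lemma}

\begin{proof}
See appendix \ref{app}. \qed
\end{proof}

\begin{theorem}[Decidability]\label{dec}
For each finite set of agents, validity of tense-free formulae of $\La$ over all BT+I+AC frames is decidable.
\end{theorem}

\begin{proof}
Whether a state is final is a satisfiability question for $\ldm$. So is the existence of a round from $\Gamma$ with a prescribed set of outcomes: use one fresh variable per outcome, say that these variables partition $W$ into non-empty sets, and express (R1) and (R2) with $\Box$ and $[i]$. There are finitely many states, so the good ones can be computed. Now apply lemma \ref{good}. \qed
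\end{proof}

\section{Conclusion and Future Work}\label{concl}

Over its original semantics, the logic of the achievement STIT is decidable without tenses. With the future tense it is as hard as full second-order logic. The passage from branching time to relational frames, which yields the calculi of \cite{BerLyo19}, must therefore change the logic when applied to this operator.

Several questions remain. Our lower bounds use the requirement that every maximal chain is a history, and we have not determined whether the logic becomes decidable when only a designated bundle of histories is admitted. We have also left open the exact complexity over $\mathbb{N}$ and $\mathbb{R}$, and that of the tense-free logic. For the latter, the three kinds of good state suggest a starting point for a cut-free calculus.

\begin{thebibliography}{99}
\bibitem{BalHerTro08} Balbiani, P., Herzig, A., Troquard, N.: Alternative axiomatics and complexity of deliberative STIT theories. J. Philos. Log. 37 (2008)
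\bibitem{BelPer88} Belnap, N., Perloff, M.: Seeing to it that: a canonical form for agentives. Theoria 54 (1988)
\bibitem{BelPerXu01} Belnap, N., Perloff, M., Xu, M.: Facing the Future: Agents and Choices in Our Indeterminist World. Oxford University Press (2001)
\bibitem{BerLyo19} van Berkel, K., Lyon, T.: Cut-free calculi and relational semantics for temporal STIT logics. In: JELIA 2019. Springer (2019). arXiv:1904.09899
\bibitem{BouLor18} Boudou, J., Lorini, E.: Concurrent game structures for temporal STIT logic. In: AAMAS 2018 (2018)
\bibitem{Bro11} Broersen, J.: Deontic epistemic stit logic distinguishing modes of mens rea. J. Appl. Log. 9 (2011)
\bibitem{CiuLor18} Ciuni, R., Lorini, E.: Comparing semantics for temporal STIT logic. Logique et Analyse 61 (2018)
\bibitem{GurShe85} Gurevich, Y., Shelah, S.: The decision problem for branching time logic. J. Symb. Log. 50 (1985)
\bibitem{HorBel95} Horty, J.F., Belnap, N.: The deliberative stit: a study of action, omission, ability, and obligation. J. Philos. Log. 24 (1995)
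\bibitem{HytVaa90} Hyttinen, T., V\"a\"an\"anen, J.: On Scott and Karp trees of uncountable models. J. Symb. Log. 55 (1990)
\bibitem{KuhKuhShe97} Kuhlmann, F.-V., Kuhlmann, S., Shelah, S.: Exponentiation in power series fields. Proc. Amer. Math. Soc. 125 (1997). arXiv:math/9608214
\bibitem{LauSav87} L\"auchli, H., Savioz, C.: Monadic second order definable relations on the binary tree. J. Symb. Log. 52 (1987)
\bibitem{Lor13} Lorini, E.: Temporal STIT logic and its application to normative reasoning. J. Appl. Non-Class. Log. 23 (2013)
\bibitem{LyoBer24} Lyon, T.S., van Berkel, K.: Proof theory and decision procedures for deontic STIT logics. arXiv:2402.03148 (2024)
\bibitem{Pay14} Payette, G.: Decidability of an Xstit logic. Studia Logica 102 (2014)
\bibitem{ReyZak01} Reynolds, M., Zakharyaschev, M.: On the products of linear modal logics. J. Log. Comput. 11 (2001)
\bibitem{RonDin25} Rong, S., Ding, Y.: A discrete-time temporal deontic STIT logic based on interpreted systems. arXiv:2510.22175 (2025)
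\bibitem{Tho75} Thomason, S.K.: Reduction of second-order logic to modal logic. Z. Math. Logik Grundlag. Math. 21 (1975)
\bibitem{Tra50} Trakhtenbrot, B.A.: The impossibility of an algorithm for the decision problem in finite classes. Dokl. Akad. Nauk SSSR 70 (1950)
\bibitem{Vaa01} V\"a\"an\"anen, J.: Second-order logic and foundations of mathematics. Bull. Symb. Log. 7 (2001)
\bibitem{Xu94a} Xu, M.: Decidability of deliberative stit theories with multiple agents. In: Temporal Logic, ICTL 1994, pp. 332--348. Springer (1994)
\bibitem{Xu94b} Xu, M.: Decidability of stit theory with a single agent and refref equivalence. Studia Logica 53 (1994)
\bibitem{Xu95} Xu, M.: On the basic logic of STIT with a single agent. J. Symb. Log. 60 (1995)
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{good}}\label{app}

Fix a model and an instant $x$. We consider only moments $v$ with $t(v)\le x$, and put
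$$\Gamma_v=\{\psi\in\Sigma\mid h,x\models\psi\text{ for all }h\in H_v\}.$$
These sets are states, and they increase along each history. The semantics of $[i]^a$ gives two facts about an achievement $[i]^a\psi$.
\begin{itemize}
\item[{\rm\textbf{(O1)}}] A witness for it on $h$ at $x$ must be the last moment $v$ of $h$ with $\psi\notin\Gamma_v$.
\item[{\rm\textbf{(O2)}}] If $\psi\in\Gamma_w$, then it has the same truth value at $x$ throughout $H_w$, since any witness lies before $w$.
\end{itemize}

\subsubsection{From models to good states.}
We show that each $\Gamma=\Gamma_w$ is good, by induction on $|\Sigma\setminus\Gamma|$. Let $Z=\{v\ge w\mid\Gamma_v=\Gamma\}$. For each $h\in H_w$ one of three cases applies.

\emph{Case 1: $h(x)\in Z$.} Then $\Gamma$ is final, by the one-moment model on $H_{h(x)}$.

\emph{Case 2: $h\cap Z$ has a last element $v<h(x)$.} For $h'\in H_v$, let $o(h')$ be the least of the sets $\Gamma_{v'}$ with $v<v'\le h'(x)$. The intersection of these outcomes is $\Gamma$, and $o(h)\ne\Gamma$. With the choices at $v$, they form a round from $\Gamma$. Indeed, (R1) follows from (O2). For (R2), let $\psi\in o(h')\setminus\Gamma$. By (O1) and (O2), $[i]^a\psi\in o(h')$ iff $v$ is a witness, i.e.\ iff $\psi$ holds at $x$ throughout $Ch^i_v(h')$. By (B3), this holds iff $\psi\in o(h'')$ for all $h''$ in that choice.

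\emph{Case 3: $h\cap Z$ has no last element.} Let $\Delta$ be the least of the sets $\Gamma_{v'}$ with $v'\in h$ above $h\cap Z$. Then $\Delta$ is a drift from $\Gamma$. Indeed, for $\psi\in\Gamma$ the two states agree on $[i]^a\psi$ by (O2), and for $\psi\in\Delta\setminus\Gamma$ there is no witness by (O1). Two worlds with outcomes $\Gamma$ and $\Delta$, and trivial choices, therefore form a round from $\Gamma$.

All outcomes and drifts other than $\Gamma$ found above are good by the induction hypothesis. If case 1 ever occurs, we have (G1). If case 2 ever occurs without $\Gamma$ as an outcome, we have (G2). Suppose that neither happens. A history containing a maximal chain of $Z$ cannot fall under case 2, since the outcome $\Gamma$ would let us extend the chain. So it falls under case 3, and there is a good drift. For $\psi\in\Sigma\setminus\Gamma$, choose $h\in H_w$ with $h,x\not\models\psi$. The round obtained from $h$ in case 2 or 3 is as (G3) requires. Hence $\Gamma$ is good.

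Now let $h,x\models\phi$, and choose $w\in h$ with $\Gamma_w$ least. This state omits $\neg\phi$. If it contained $[i]^a\psi$, then $\psi$ would belong to $\Gamma_v$ for all $v\le h(x)$, contradicting (O1). So it contains no achievement.

\subsubsection{From good states to models.}
For each good $\Gamma$ we recursively build a tree $T_\Gamma$ with choices. Its moments are labelled by states, and its root by $\Gamma$. A moment \emph{plays} a round if it has one immediate successor for each world $u$, labelled $o(u)$, and its choices are given by the relations $\sim_i$.
\begin{itemize}
\item For (G1), $T_\Gamma$ is a single \emph{terminal} moment.
\item For (G2), the root plays the round, and the successor for $u$ is the root of a copy of $T_{o(u)}$.
\item For (G3), list the rounds as $0,\dots,k-1$ and let $\Delta$ be the drift. Starting from the root, each $\Gamma$-labelled moment at depth $m$ plays round $m\bmod k$. Each successor with another label $o(u)$ is the root of a copy of $T_{o(u)}$. Above each infinite path of $\Gamma$-labelled moments, place a copy of $T_\Delta$.
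\end{itemize}
Each maximal chain is well-ordered and ends in a terminal of height at most $\omega\cdot|\Sigma|$. The label of every moment is the intersection of the labels of the terminals above it. In case (G3) this holds because every round can be reached from every $\Gamma$-labelled moment.

Let $\Gamma$ be a good state containing neither $\neg\phi$ nor any achievement. In $T_\Gamma$, stretch each terminal into a chain with constant label and trivial choices, ending at height $x=\omega\cdot|\Sigma|$. At the end of this chain use a one-moment model showing that the label is final: add an $\omega$-chain for each of its worlds, and copy its choices and valuation. The result is a model whose histories correspond to these worlds.

We show by induction that a formula of $\Sigma$ holds at $h,x$ iff it holds at the world corresponding to $h$. Only the case $[i]^a\psi$ needs an argument. By the induction hypothesis and the intersection property, $\psi$ belongs to the label of a moment $v$ iff $\psi\in\Gamma_v$. If $\psi$ is not in the label of $h(x)$, then $[i]^a\psi$ is false on both sides. Otherwise let $v'$ be the first moment of $h$ whose label contains $\psi$. By (R1) and the definition of a drift, membership of $[i]^a\psi$ in the labels does not change between $v'$ and $h(x)$.

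If $v'$ is the root or has limit height, then its label omits $[i]^a\psi$, by the choice of $\Gamma$ or the definition of a drift. In these cases there is no witness, by (O1). If $v'$ is an immediate successor of $v$, then $v$ plays a round and is the only possible witness. By (R2), it is a witness iff the label of $v'$ contains $[i]^a\psi$. This completes the induction.

Since the root omits $\neg\phi$, so does some terminal. Hence $\phi$ holds on some history at $x$. \qed

\end{document}
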